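# Lower bounds for multi-branch split disjunctions: the number of atoms, and NP-hardness in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract** Dash, Dobbs, Günlük, Nowicki and Świrszcz proved that $n^{O(n)}$ branches suffice to express any facet of a rational mixed-integer set with $n$ integer variables as a multi-branch split cut. We prove two limits on improving this result. First, for all large $n$ we construct a set in $\mathbb Z^n\times\mathbb R$ with a facet whose every finite derivation by such cuts, in any number of rounds, uses a disjunction in which at least $2^{n^2/2-O(n\log n)}$ atoms contain feasible points. The exponent is optimal up to a factor $O(\log n)$. Second, we show that it is NP-complete to decide whether a rational tetrahedron in $\mathbb R^3$ is covered by two split sets, even when three are known to suffice. The planar problem is solvable in polynomial time. In each fixed dimension $n\ge7$, covering by $t$ split sets is NP-complete for every $t$ with $2\le t\le 3\cdot2^{n-6}$.

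**Mathematics Subject Classification** 90C11 · 90C60

## 1 Introduction

Since Cook, Kannan and Schrijver [5] showed that split cuts do not solve all mixed-integer programs, much work has gone into finding disjunctions that do. Jörg [12] observed that every rational valid inequality follows from some disjunction. With $n$ integer variables, $2^n$ atoms are enough by Doignon's theorem [10], but checking the validity of such a disjunction is itself an integer program. The $t$-branch split disjunctions of Li and Richard [14], which impose $t$ split disjunctions at once, are valid by construction.

Dash, Dobbs, Günlük, Nowicki and Świrszcz [7] proved that every facet is an $h(n)$-branch split cut for a function $h(n)=n^{O(n)}$, and deduced a finite cutting-plane algorithm. They also showed that a one-round derivation can require $3\cdot2^{n-2}$ branches. For an unlimited number of rounds, Dash and Günlük [8] showed that $n-1$ branches do not suffice. Here we ask how small the disjunctions in such an algorithm can be, and whether the fewest branches can be found efficiently.

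Our first result concerns the number of atoms. This number governs the size of the cut-generating linear program of Balas [1], which has a block for each atom that meets the relaxation. A $t$-branch disjunction has $2^t$ atoms, although most may be empty. The earlier lower bounds known to us are singly exponential in $n$. We show that $2^{n^2/2-O(n\log n)}$ atoms containing feasible points can be necessary, however many rounds are allowed (Theorem 3.5), while $2^{O(n^2\log n)}$ nonempty atoms always suffice. Multi-branch split disjunctions must therefore sometimes be superexponentially larger than general ones.

Our second result concerns the number of branches for a given instance. When the dimension is part of the input, it is NP-hard to separate split cuts [4] or to find one split disjunction that proves infeasibility [15]. Fixed dimension looks more promising. Integer programming is then polynomial [13], so is the size of the split closure in the plane [3], and the number of branches to be determined is bounded by a constant. We show that distinguishing two branches from three is nevertheless NP-complete for tetrahedra in $\mathbb R^3$ (Theorem 4.3). As consequences, it is NP-hard in $\mathbb R^3$ to find a smallest branching proof, or to decide whether a lattice-free set has a lattice-free projection. Up to a shift of four in the dimension, hardness persists until there are enough branches to cover every polytope without integer points (Theorem 4.7).

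The reduction starts from the quadratic congruences of Manders and Adleman [16]. Nguyen and Pak [17] obtained hardness in fixed dimension for integer programs with alternating quantifiers, by a different method.

## 2 Preliminaries

We use the terminology of [7]. A mixed-integer set has the form $P=P^{LP}\cap(\mathbb Z^n\times\mathbb R^l)$ for a rational polyhedron $P^{LP}$. The *size* of rational data is its binary encoding size [18].

### 2.1 Split sets and atoms

An *integral function* is a function $f(x)=\pi^Tx-\gamma$ of the integer variables, with $\gamma\in\mathbb Z$ and *normal* $\pi\in\mathbb Z^n\setminus\{0\}$. Its *split set* is $S(f)=\{x:0<f(x)<1\}$.

Integral functions $f_1,\dots,f_t$ define a *$t$-branch split disjunction* $D$, the union of the *atoms*
$$\{(x,y): f_i(x)\le0 \text{ for } i\in I,\ \ f_i(x)\ge1\text{ for } i\notin I\},\qquad I\subseteq\{1,\dots,t\}.$$
An inequality valid for $P^{LP}\cap D$ is a *$t$-branch split cut*.

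For $K\subseteq\mathbb R^n$, let $\sigma(K)$ be the least number of split sets whose union contains $K$. This covering number is studied in [2,7]. Let $V$ be the projection to $\mathbb R^n$ of the points of $P^{LP}$ that violate a given inequality. The inequality is a $t$-branch split cut exactly when $\sigma(V)\le t$.

The next volume argument appears in the proof of [7, Theorem 4.12].

**Lemma 2.1** *Let $g_1,\dots,g_t$ be affine functions whose linear parts have integer coefficients. If the sets $\{0<g_i<1\}$ cover an axis-parallel cube of side $\rho>t$, then some $g_i$ is a constant in $(0,1)$.*

*Proof* A nonconstant $g_i$ has a coefficient of absolute value at least one. Its set therefore contains at most a fraction $1/\rho$ of the volume of the cube. □

### 2.2 Covers with small coefficients

We also need a quantitative relative of the finiteness statement in [7, Lemma 4.5].

**Lemma 2.2** *For fixed $n$ and $t$ there is a polynomial $p$ with the following property. Let $K\subseteq\mathbb R^n$ be defined by finitely many strict or non-strict rational inequalities, each of size at most $\phi$. If $t$ split sets cover all rational points of $K$ of size at most $p(\phi)$, then $K$ is covered by $t$ split sets of size at most $p(\phi)$.*

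*Proof* Let the given split sets be $S(f_1),\dots,S(f_t)$. We maintain affinely independent sets $X_i\subseteq S(f_i)$ of rational points, initially empty.

For $x\in X_i$, the value $f_i(x)$ lies in $(0,1)$, and its denominator divides the common denominator of $x$. A solvable system of linear Diophantine equations has a solution of polynomial size [18, Chapter 5]. Hence some integral function $g_i$, of size polynomial in the size of $X_i$, agrees with $f_i$ on $X_i$.

If the sets $S(g_i)$ cover $K$, we stop. Otherwise $K$ meets an atom defined by the $g_i$. The intersection contains a point $x$ of size polynomial in $\phi$ and the sizes of the $g_i$ [18, Chapter 10]. Provided this size is at most $p(\phi)$, we have $x\in S(f_i)$ for some $i$. Then $f_i(x)\ne g_i(x)$, so $x$ is not in the affine hull of $X_i$. We add $x$ to $X_i$ and repeat.

At most $(n+1)t$ points can be added. All sizes that occur are thus bounded by a fixed iterate of a polynomial that does not depend on the $f_i$. We take this iterate as $p$. □

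In particular, suppose that $K=\{x:Ax<b\}$ is bounded, with $A$ and $b$ integral. The polytope $Q=\{x:Ax\le b-2^{-p(\phi)-2}\mathbf 1\}\subseteq K$ contains every rational point of $K$ of size at most $p(\phi)$. Therefore
$$\sigma(Q)\le t\iff\sigma(K)\le t. \tag{1}$$

## 3 The number of atoms

Distinct nonempty atoms lie in distinct regions of the arrangement of hyperplanes $f_i=1/2$. This arrangement has at most $(t+1)^n$ regions in $\mathbb R^n$. Together with [7, Theorem 3.5], this gives an upper bound.

**Observation 3.1** *Every facet-defining inequality of $\operatorname{conv}(P)$ follows from one multi-branch split disjunction with $2^{O(n^2\log n)}$ nonempty atoms.*

For the lower bound, we force every cover of a certain polytope to use many normals in general position. We then count the regions that these normals determine.

### 3.1 Forcing many regions

**Lemma 3.2** *Let $\mathcal A$ be a finite set of hyperplanes through the origin of $\mathbb R^n$. Suppose that for each $m=2,\dots,m_0$ it contains $N_m\ge m$ hyperplanes, any $m$ of which have linearly independent normals. Then $\mathcal A$ has at least $\prod_{m=2}^{m_0}(N_m/n^2)$ regions.*

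*Proof* Call a face of codimension one a *wall*. An arrangement in dimension $d$ has at most $d$ times as many walls as regions [11]. We recall the induction, which is trivial for $d\le1$. Add a hyperplane $H$ on which the earlier ones induce $r$ regions. This creates $r$ new regions and $r$ walls inside $H$. Each old wall that is cut in two gives a distinct wall of the arrangement induced on $H$, and there are at most $(d-1)r$ of those. The number of walls thus grows by at most $dr$.

A *flat* is an intersection of members of $\mathcal A$, including $\mathbb R^n$ itself. Let $r(X)$ be the number of regions induced on a flat $X$. Suppose that $X$ has codimension $m-2$, and let $\mathcal Y$ be the set of flats of codimension $m-1$ inside $X$. The walls in $X$ are the regions of these flats, so
$$n\,r(X)\ge\sum_{Y\in\mathcal Y}r(Y).$$

Not all of the $N_m$ given hyperplanes contain $X$. Hence $\mathcal Y\neq\emptyset$, and each of these hyperplanes contains a member of $\mathcal Y$. By independence, each member lies in at most $m-1$ of them. Thus $|\mathcal Y|\ge N_m/n$, and $r(X)\ge(N_m/n^2)\,r(Y)$ for some $Y\in\mathcal Y$. Apply this for $m=2,\dots,m_0$, starting from $X=\mathbb R^n$. □

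For the rest of this section let $n$ be large, and put $k=\lceil6\log_2n\rceil+1$ and $d=n-k$. The example in [7] places planar sets with different thin directions over the vertices of a cube. We extend this idea by placing sets of many different dimensions over the leaves of a binary tree.

**Lemma 3.3** *There is a polytope $K\subset\mathbb R^d$ with no integer points, and with rational vertices of size $O(n^3)$, such that the following holds. If the split sets of a multi-branch split disjunction cover $\{\mathbf 1\}\times K\subset\mathbb R^k\times\mathbb R^d$, then at least $2^{n^2/2-O(n\log n)}$ of its atoms contain integer points.*

*Proof* Let $m_0=d-\lceil3\log_2n\rceil$, and let $N_m=\lfloor2^{d-m}/d\rfloor$ for $2\le m\le m_0$. Then $N_m\ge n$ and $\sum_m N_m2^{-(d-m)}\le1$. By Kraft's inequality there is a set $W$ of binary words, none a prefix of another, with exactly $N_m$ words of length $d-m$ for each $m$. Give the words $w$ of length $d-m$ distinct labels $\lambda_w\in\{1,\dots,N_m\}$.

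Put $\rho=4^{n^2}+1$. For $w\in W$ of length $d-m$, define
$$F_w=\Big\{(w,z): z\in\mathbb R^m,\ \ \sum_{i=1}^m\lambda_w^{\,i-1}z_i=\tfrac12,\ \ 0\le z_2,\dots,z_m\le\rho\Big\}.$$
Let $K=\operatorname{conv}\bigcup_{w\in W}F_w$. Its vertices are half-integral with coordinates of absolute value $2^{O(n^2)}$, so they have size $O(n^3)$.

Suppose that $x\in K$ is integral. Write it as a convex combination, with positive weights, of points from the sets $F_w$ with $w\in W'\subseteq W$. Assume that the words in $W'$ share their first $i$ letters, as is true for $i=0$. If none has length $i$, then the integer $x_{i+1}$ is a weighted average of their next letters, so those letters also agree. Eventually some word $w\in W'$ is a prefix of all words in $W'$, which forces $W'=\{w\}$. But $F_w$ has no integer points. Hence neither does $K$.

Now let $S(f_1),\dots,S(f_t)$ cover $\{\mathbf 1\}\times K$, and let $\alpha$ be the number of atoms that contain integer points. We may assume that $\alpha\le2^{n^2}$. If the normal of $\pi^Tx-\gamma$ has greatest common divisor $g$, replace this function by $(\pi/g)^Tx-\lfloor\gamma/g\rfloor$. This can only enlarge its split set, and it preserves the partition of $\mathbb Z^n$ into atoms. We may thus assume that the normals are primitive and the split sets are distinct.

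Let $\mathcal A$ be the set of hyperplanes through the origin orthogonal to the normals $\pi_i$. Each region of $\mathcal A$ is an open cone, so it contains an integer point at which every $|\pi_i^Tx|$ exceeds $|\gamma_i|+1$. Such points from different regions lie in different atoms. Therefore $\alpha$ is at least the number of regions of $\mathcal A$, and in particular $|\mathcal A|\le\alpha$. Moreover, $q$ distinct parallel split sets with primitive normals divide $\mathbb Z^n$ into $q+1$ nonempty classes. It follows that $t\le\alpha^2<\rho$.

Fix $w$ of length $d-m$, and consider an integral function whose normal ends in $(c_1,\dots,c_m)$. On $\{\mathbf 1\}\times F_w$ it equals an integer constant plus
$$\frac{c_1}2+\sum_{i=2}^m\big(c_i-\lambda_w^{\,i-1}c_1\big)z_i .$$
By Lemma 2.1, one of $f_1,\dots,f_t$ is a constant in $(0,1)$ on this set. Its normal then ends in a nonzero multiple of $(1,\lambda_w,\dots,\lambda_w^{m-1})$.

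By the Vandermonde determinant, any $m$ of the $N_m$ normals obtained in this way are linearly independent. Lemma 3.2 now gives
$$\alpha\ \ge\ \prod_{m=2}^{m_0}\frac{N_m}{n^2}\ \ge\ \prod_{m=2}^{m_0}\frac{2^{d-m}}{2n^3}\ =\ 2^{n^2/2-O(n\log n)}.\qquad\square$$

### 3.2 Finite cutting-plane derivations

To handle repeated rounds, we embed $K$ in the interior of a lattice-free polytope with integer vertices. A simplex of the kind introduced by Zaks, Perles and Wills [19] does this with only $k=O(\log n)$ further variables.

**Lemma 3.4** *There is a full-dimensional polytope $B\subset\mathbb R^n$ with integer vertices whose interior contains $\{\mathbf 1\}\times K$ but no integer point.*

*Proof* By [18, Theorem 10.2], $K$ is described by integer inequalities whose coefficient vectors have $\ell_1$-norm at most some $\Lambda=2^{O(n^5)}$. Each integer point violates one of them by at least 1. It therefore has $\ell_\infty$-distance at least $1/\Lambda$ from $K$.

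Let $s_1=2$ and $s_{i+1}=1+s_1\cdots s_i$, and put $\Delta=s_1\cdots s_k$. By induction, $\sum_{i=1}^k1/s_i=1-1/\Delta$ and $\Delta\ge2^{2^{k-1}}$. Hence $\Delta\ge2^{n^6}>2\Lambda$ for large $n$.

Let $Q$ be the convex hull of the points of $\Delta^{-1}\mathbb Z^d$ within $\ell_\infty$-distance $2/\Delta$ of $K$. Then $K\subset\operatorname{int}(Q)$, the polytope $Q$ has no integer points, and $\Delta Q$ has integer vertices. Define
$$B=\operatorname{conv}\big((\{0\}\times\Delta Q)\cup\{(s_ie_i,0):1\le i\le k\}\big).$$
The interior of $B$ consists of the points $(v,x)$ with
$$v>0,\qquad \mu:=1-\sum_i v_i/s_i>0,\qquad x\in\mu\Delta\operatorname{int}(Q).$$
As $1/s_i\ge1/\Delta$, the only integer vector satisfying the first two conditions is $v=\mathbf 1$. For this vector the third condition reads $x\in\operatorname{int}(Q)$. Both claims follow. □

We say that disjunctions $D_1,\dots,D_r$ *derive* an inequality if it is valid for $P_r$, where $P_0=P^{LP}$ and $P_j=\operatorname{conv}(P_{j-1}\cap D_j)$. Any algorithm that generates cuts from these disjunctions in turn maintains relaxations containing the sets $P_j$. This includes the algorithm of [7, Theorem 3.6]. The induction below follows the infinite-rank arguments of [5,9].

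**Theorem 3.5** *For all large $n$ there is a rational mixed-integer set $P\subset\mathbb Z^n\times\mathbb R$ for which $y\le0$ defines a facet of $\operatorname{conv}(P)$ and the following holds. Every finite sequence of multi-branch split disjunctions that derives $y\le 0$ includes one in which at least $2^{n^2/2-O(n\log n)}$ atoms contain points of $P$.*

*Proof* Write the polytope of Lemma 3.4 as $B=\{x:Ax\le b\}$, with one row for each facet. Let
$$P^{LP}=\{(x,y):Ax+y\mathbf 1\le b\}.$$
This polyhedron has a point with $y>0$ above $x$ exactly when $x\in\operatorname{int}(B)$. Hence $y\le0$ is valid for $P$. Since $B$ has integer vertices, $\operatorname{conv}(P)$ contains $B\times\{0\}$, and the inequality defines a facet.

Suppose that for no $j$ do the split sets of $D_j$ cover $\operatorname{int}(B)$. We claim that each $P_j$ has a point with $y>0$ above every $x\in\operatorname{int}(B)$. Assume this for $P_{j-1}$, and choose $\bar x\in\operatorname{int}(B)$ outside the split sets of $D_j$. Some point $(\bar x,\bar y)$ with $\bar y>0$ then lies in $P_j$. As $P_j$ is convex and contains $B\times\{0\}$, the claim holds for $P_j$. Thus $y\le0$ is not derived.

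Consequently, in any derivation the split sets of some $D_j$ cover $\operatorname{int}(B)$, and hence cover $\{\mathbf 1\}\times K$. Lemma 3.3 applies to this disjunction. Finally, every $x\in\mathbb Z^n$ extends to a point of $P$, so each atom counted in that lemma meets $P$. □

## 4 Covering with the fewest split sets

For fixed $n$ and $t$, let $\mathrm{Cover}(n,t)$ be the problem of deciding whether a given rational polytope $Q\subset\mathbb R^n$ satisfies $\sigma(Q)\le t$. It belongs to NP by Lemma 2.2, since a cover can be verified by solving $2^t$ linear programs.

### 4.1 Tetrahedra in $\mathbb R^3$

Manders and Adleman [16] proved that the following problem is NP-complete: given positive integers $a,b,c$, is there an integer $i$ with
$$0\le i\le c\quad\text{and}\quad i^2\equiv a \pmod b\,? \tag{2}$$
We first turn it into a question about a triangle.

**Lemma 4.1** *Given $a,b,c$, one can construct in polynomial time a rational point $u\in\mathbb R^2\setminus\mathbb Z^2$ and a rational triangle $T\supseteq u+[-1,1]^2$ such that (2) is solvable if and only if $u$ lies on a segment with both endpoints in $T\cap\mathbb Z^2$.*

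*Proof* Let $M=12bc$ and $N=M^2b$. For $v\in\mathbb R^2$ we use the affine coordinates
$$X=Mv_2+1,\qquad Z=Nv_1+1-M^2a.$$
The point $v$ is integral exactly when $X$ and $Z$ are integers satisfying
$$X\equiv1\pmod M,\qquad Z\equiv1-M^2a\pmod N. \tag{3}$$

Let $u$ be the point with $X=Z=0$, which is not integral. Let $T$ be the triangle whose vertices, in these coordinates, are $(Mc+1,\pm5NMc)$ and $(-3N/2,0)$. Since $Mc+1<N/2$, the triangle contains the box
$$-N\le X\le Mc+1,\qquad |Z|\le NMc. \tag{4}$$
This box contains $u+[-1,1]^2$.

Suppose that $i$ solves (2). Put $X=1+Mi$ and $Y=1-Mi$. The points $(X,XY)$ and $(X-N,(X-N)Y)$ satisfy (3) and (4), and the segment between them contains $(0,0)$.

Conversely, suppose that $u$ lies between $v,v'\in T\cap\mathbb Z^2$, with coordinates $(X,Z)$ and $(X',Z')$. By (3) neither $X$ nor $X'$ is zero, so we may assume that $X>0>X'$. Let $w=v-v'$ and $Y=Z/X=Z'/X'$. Then
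$$Y=\frac{Z-Z'}{X-X'}=\frac{Mb\,w_1}{w_2},\qquad\text{so}\qquad Zw_2=XMb\,w_1.$$
As $Z\equiv1\pmod{M}$ and $b$ divides $M$, the integer $Z$ is coprime to $Mb$. Hence $Mb$ divides $w_2$. But $0<Mw_2=X-X'<2N$, and so $w_2=Mb$.

It follows that $Y=w_1$ is an integer and that $X'=X-N<-N/2$. Since $|Z'|\le5NMc$, we get $|Y|<10Mc$. From $XY=Z$ and (3) we also get $Y\equiv1\pmod M$.

Write $X=1+Mi$ and $Y=1-Mi'$, where $0\le i\le c$ and $|i'|\le10c$. The second congruence in (3) becomes
$$M(i-i')-M^2ii'\equiv-M^2a\pmod{M^2b}.$$
Thus $M$ divides $i-i'$. As $|i-i'|\le11c<M$, we have $i=i'$, and the congruence reduces to $i^2\equiv a\pmod b$. □

For $v\in\mathbb R^2$, define $f_v(x_0,x)=x_0+v^Tx$ on $\mathbb R\times\mathbb R^2$. With $T$ and $u$ as above, let
$$K(T,u)=\{(x_0,x): f_u>0,\ \ f_v<1\text{ for each vertex } v\text{ of } T\}.$$
This set contains the open segment from $0$ to $e=(1,0,0)$. It is bounded, because its points satisfy $(v-u)^Tx<1$ for all $v\in T$, and $u\in\operatorname{int}(T)$. It is therefore the interior of a tetrahedron.

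A *lattice projection* is a linear map $\Pi:\mathbb R^3\to\mathbb R^2$ with $\Pi(\mathbb Z^3)=\mathbb Z^2$.

**Lemma 4.2** *The set $K=K(T,u)$ satisfies $\sigma(K)\le3$, and the following are equivalent:*

(i) *$u$ lies on a segment with both endpoints in $T\cap\mathbb Z^2$;*

(ii) *$\sigma(K)\le2$;*

(iii) *$\Pi(K)\cap\mathbb Z^2=\emptyset$ for some lattice projection $\Pi$.*

*Proof* Suppose that $u$ is a convex combination of $v_1,\dots,v_r\in T\cap\mathbb Z^2$. At any point of $K$ all the $f_{v_i}$ are less than 1, and one of them is positive because $f_u$ is. So the sets $S(f_{v_i})$ cover $K$. This proves that (i) implies (ii). It also gives $\sigma(K)\le3$, since $u+[-1,1]^2$ contains an integral triangle that contains $u$.

Assume (ii). The two normals lie in a rational plane. Take a basis of the integer vectors in this plane as the rows of $\Pi$. If $\Pi(z)$ is integral, then both functions defining the cover take integer values at $z$, so $z\notin K$. This proves (iii).

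Assume (iii). The open convex set $\Pi(K)$ omits the origin, so some linear function $\ell$ is positive on it. Near the origin $K$ coincides with the half-space $f_u>0$. Hence $\ell\circ\Pi$ is a positive multiple of $f_u$, and in particular $\Pi(e)\ne0$. The vector $\Pi(e)$ is primitive, as $K$ contains the open segment from $0$ to $e$.

After a unimodular change of coordinates in $\mathbb Z^2$, we therefore have
$$\Pi(x_0,x)=(x_0+v^Tx,\ w^Tx)$$
with $v,w\in\mathbb Z^2$, and $u=v+\theta w$ for some real $\theta$. A further unimodular change replaces $v$ by $v+\lfloor\theta\rfloor w$. As $u$ is not integral, we may thus assume that $0<\theta<1$. It remains to show that $v$ and $v+w$ belong to $T$.

If $v+w\notin T$, choose $x$ with $(v+w)^Tx>q^Tx$ for all $q\in T$. Taking $q=u$ gives $w^Tx>0$, so we can scale $x$ to have $w^Tx=1$. Set $x_0=-v^Tx$. At $(x_0,x)$ we have $f_u=\theta>0$ and $f_q<f_{v+w}=1$ for all $q\in T$. This point lies in $K$ and projects to $(0,1)$, a contradiction.

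If $v\notin T$, choose $x$ with $v^Tx>q^Tx$ for all $q\in T$, scaled so that $w^Tx=-1$. Set $x_0=1-v^Tx$. Then $f_u=1-\theta>0$ and $f_q<f_v=1$ for all $q\in T$. This point lies in $K$ and projects to $(1,-1)$, again a contradiction. □

**Theorem 4.3** *The problem $\mathrm{Cover}(3,2)$ is NP-complete, even for tetrahedra that are covered by three split sets.*

*Proof* By Lemmas 4.1 and 4.2, the problem (2) is solvable if and only if $\sigma(K(T,u))\le2$. Apply (1) with $t=2$ to replace $K(T,u)$ by a closed tetrahedron $Q\subset K(T,u)$ of polynomial size. □

A *branching proof* for a polytope is a binary tree of split disjunctions in which the linear relaxation at every leaf is empty.

**Corollary 4.4** *It is NP-hard to decide each of the following:*

(i) *whether a given valid inequality for a set in $\mathbb Z^3\times\mathbb R$ defined by four constraints is a 2-branch split cut;*

(ii) *whether a rational tetrahedron in $\mathbb R^3$ has a branching proof with at most three leaves;*

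(iii) *whether the interior of a rational tetrahedron in $\mathbb R^3$ has a lattice projection without integer points.*

*Proof* For (i), use the constraints $y\le f_u$ and $y\le1-f_v$ for the vertices $v$ of $T$. The points violating $y\le0$ project onto $K(T,u)$.

For (ii), take $Q$ from Theorem 4.3. A proof with at most three leaves uses at most two split sets, and they must cover $Q$. Conversely, if $\sigma(Q)\le2$, then $u\in[v,v']$ for some $v,v'\in T\cap\mathbb Z^2$. Branch on $f_v$, and then on $f_{v'}$ at the node $f_v\le0$. All three leaves are empty.

Part (iii) follows directly from Lemmas 4.1 and 4.2. □

### 4.2 Other dimensions and numbers of branches

Neither parameter in Theorem 4.3 can be lowered unless P = NP.

**Lemma 4.5** *The problem $\mathrm{Cover}(n,t)$ is solvable in polynomial time if $t=1$ or $n\le2$.*

*Proof* Whether one split set contains a given finite set of rational points is an integer feasibility problem in $n+1$ variables. Lenstra's algorithm [13], applied to the vertices of $Q$, thus settles $t=1$. A polytope without integer points is covered by one split set if $n=1$, and by three if $n=2$ [6]. It remains to treat $n=t=2$, with $Q\cap\mathbb Z^2=\emptyset$.

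Suppose that $Q$ has lattice width less than one. We claim that $\sigma(Q)\le2$. After a unimodular transformation and an integer translation, either $Q\subset S(x_2)$, or $Q$ lies in $|x_2|<1$ and meets the line $x_2=0$ within $0<x_1<1$. In the second case, separating $Q$ from the two remaining rays of this line gives $\alpha x_2<x_1<1+\beta x_2$ on $Q$, for some $\alpha,\beta$.

If an integer $j$ lies weakly between $\alpha$ and $\beta$, then $S(x_1-jx_2)$ covers the part of $Q$ on one closed side of $x_2=0$. Either $S(x_2)$ or $S(-x_2)$ covers the rest. Otherwise $\alpha,\beta\in(j,j+1)$ for an integer $j$, and $S(x_1-jx_2)$ and $S(x_1-(j+1)x_2)$ cover $Q$.

Now suppose that the lattice width is at least one. In a cover by two split sets, one of them contains half the area of $Q$. By concavity of chord lengths, $Q$ has width at most 4 along its normal. There are at most 81 such normals, because no two are congruent modulo 9, and they can be listed by Lenstra's algorithm. For each of the boundedly many corresponding split sets that meet $Q$, we test whether one more split set contains the vertices of the two remaining polygons. □

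Let $\tau(k)$ be the maximum of $\sigma(Q)$ over polytopes $Q\subset\mathbb R^k$ without integer points, with $\tau(0)=0$. By [7, Lemma 3.3], $\tau(k)\le h(k)$. By [7, Theorem 4.11] and (1), $\tau(k)\ge3\cdot2^{k-2}$ for $k\ge3$.

**Lemma 4.6** *For each integer $s$ with $0\le s\le\tau(k)$ there is a rational polytope $L\subset\mathbb R^k$ with $\sigma(L)=s$.*

*Proof* For $s=0$ take $L=\emptyset$. Otherwise fix a polytope attaining $\tau(k)$, and consider its compact convex subsets with $\sigma\ge s$. Split sets are open, so this family is closed under intersections of chains. By Zorn's lemma it has a minimal member $L'$.

Let $S$ be a split set containing an extreme point of $L'$. Then $\operatorname{conv}(L'\setminus S)$ is a proper compact convex subset of $L'$, so $s-1$ split sets cover it. Hence $\sigma(L')=s$. Choose a rational polytope $L\supseteq L'$ inside the union of $s$ split sets that cover $L'$. □

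**Theorem 4.7** *The problem $\mathrm{Cover}(n,t)$ is NP-complete for all fixed $n\ge4$ and $2\le t\le\tau(n-4)+3$. It is solvable in polynomial time for $t\ge\tau(n)$.*

*Proof* For $t\ge\tau(n)$ the question is whether $Q$ has no integer points, which Lenstra's algorithm decides.

For hardness, let $Q$ be a tetrahedron from Theorem 4.3. If $t=2$, use $Q\times\{0\}$. If $t\ge3$, let $k=n-4$ and fix a rational polytope $L\subset\mathbb R^k$ with $\sigma(L)=t-3$. Choose an integer $R>t$ of polynomial size such that the cubes $C=[-R,R]^3$ and $C'=[-R,R]^k$ contain $Q$ and $L$, respectively. Define
$$J=\operatorname{conv}\big((Q\times C'\times\{0\})\cup(C\times C'\times\{\tfrac12\})\cup(C\times L\times\{1\})\big)\subset\mathbb R^n.$$
As $n$ is fixed, $J$ can be computed in polynomial time. Covers of $Q$ and $L$, together with $S(x_n)$, give $\sigma(J)\le\sigma(Q)+\sigma(L)+1$.

Conversely, suppose that $t$ split sets cover $J$. Divide their normals into blocks of lengths $3$, $k$ and $1$. For each $x\in Q$, Lemma 2.1 shows that the cube $\{x\}\times C'\times\{0\}$ lies in one of the split sets whose second block is zero. Its first block is nonzero, since its defining function is not an integer on this cube. The split sets of this kind therefore induce a cover of $Q$, and there are at least $\sigma(Q)$ of them.

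In the same way, at least $\sigma(L)$ of the split sets have zero first block and nonzero second block. The cube $C\times C'\times\{\frac12\}$ requires one with both blocks zero. Hence $t\ge\sigma(Q)+\sigma(L)+1$. We conclude that $\sigma(J)\le t$ if and only if $\sigma(Q)\le2$. □

## 5 Concluding remarks

Theorem 3.5 counts the atoms of multi-branch split disjunctions as they are defined in [7,14]. It does not apply to coarser disjunctions obtained by merging atoms, and we make no claim that its example has few constraints. The gap between it and Observation 3.1 is a factor $O(\log n)$ in the exponent.

Theorem 4.3 shows that, unless P = NP, the least number of branches cannot be approximated in polynomial time within a factor below $3/2$ in $\mathbb R^3$. We do not know whether, for every fixed dimension, it can be approximated within a factor independent of the dimension. Our results also leave open the largest covering number in $\mathbb R^3$, which was asked for in [7].
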